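\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\osc}{\operatorname{osc}}

\title{A two-level overlapping Schwarz method for i.i.d.\ random coefficients:\\
a contrast-free bound on the size of the coarse space\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-level overlapping Schwarz method with a spectral coarse space is analyzed for scalar diffusion in a cube in $\mathbb{R}^r$, $r\ge2$. Linear elements on a uniform mesh are used, and the coefficient takes independent, identically distributed positive values on the mesh cells. A spectral coarse space guarantees the condition number but not its own size: for general coefficients a fixed fraction of the interface unknowns is needed, even with generous overlap. We prove that this cannot happen for such random coefficients. With a harmonic partition of unity and a fixed small eigenvalue tolerance, the expected number of coarse basis functions per subdomain is at most $C(H/h)^{r-1}(h/\delta)^{\alpha}$, where $h$, $H$ and $\delta$ are the mesh size, the subdomain size and the overlap. The constants $C$ and $\alpha>0$ and the condition number bound depend only on $r$. No bound on the contrast, no moment condition and no distance from the percolation threshold is assumed. The exponent is explicit but small. We also obtain decay estimates for local Kolmogorov widths and a convergence rate for a restricted Schwarz iteration, both uniform over all distributions. The proof rests on a quantitative uniqueness estimate for percolation clusters that holds for all level sets of the coefficient at once.
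\end{abstract}

\noindent{\bf Key words.} overlapping Schwarz method, high contrast, random coefficient, spectral coarse space, percolation

\noindent{\bf AMS subject classifications.} 65F10, 65N30, 65N55, 60K35

\section{Introduction}
We study the size of the coarse problem in two-level overlapping Schwarz methods for the finite element discretization of
\begin{equation}\label{model}
-\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega=(0,1)^r,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $r\ge2$ and $\rho$ is a random coefficient of arbitrarily high contrast. The case of main interest is $r=3$. Robust preconditioners for \eqref{model} are obtained by solving an eigenvalue problem on each subdomain and keeping the eigenvectors below a tolerance \cite{GE1,GE2,GenEO}. The tolerance then controls the condition number. The cost, however, depends on the number of selected eigenvectors, and the condition number theory says nothing about that number.

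Wang, Chung and Kim \cite{WCK} form a coarse space from the energy minimizing functions of \cite{CEL}. Given enough oversampling, their condition number bound depends neither on the contrast nor on the overlap. In their two-dimensional tests with random coefficients of contrast $10^6$, between four and seven functions per subdomain are selected on average. This raises the question of whether random coefficients always admit a small coarse space, and whether overlap helps to reduce it. Let $h$ be the mesh size, $H$ the subdomain size and $\delta\le H/2$ the overlap. A subdomain has about $(H/h)^{r-1}$ interface unknowns. There are coefficients for which every robust coarse space needs a fixed fraction of this number, for every $\delta$; see Section~\ref{sec:examples}.

We assume that the values of $\rho$ on the cells of a uniform mesh are independent and identically distributed (i.i.d.), with an \emph{arbitrary} distribution on $(0,\infty)$. We use cubic subdomains, an eigenvalue problem of GenEO type \cite{GenEO}, a discrete harmonic partition of unity, and a tolerance that depends only on $r$. The condition number is then bounded for every realization. Our main result, Theorem~\ref{thm:main}, is that the number $l_i$ of coarse basis functions of the $i$th subdomain satisfies
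\begin{equation}\label{intro:bound}
\EE\, l_i\le C\Big(\frac Hh\Big)^{r-1}\Big(\frac h\delta\Big)^{\alpha},
\end{equation}
where $C$ and $\alpha>0$ depend only on $r$. The same bound holds for $l_i$ itself outside an event of probability $C\exp(-c(H/h)^{(r-1)/2})$. Thus any prescribed fraction of the interface unknowns is reached with a number of overlap layers that is the same for all distributions. This covers log-uniform and lognormal cell values of any variance, heavy tails, and two-phase media at any volume fraction, including the critical one. In the same setting, a fraction $O(\varepsilon)$ of the interface unknowns, for $(h/\delta)^\alpha\le\varepsilon\le1$, gives a restricted Schwarz iteration with convergence factor $C\exp(-c\varepsilon^\beta\delta/h)$, where $\beta$ depends only on $r$ (Theorem~\ref{thm:ras}).

The exponent that we obtain is small, $\alpha=1/288$ for $r=3$, and we do not claim that it is sharp. The content of \eqref{intro:bound} is that one positive exponent and one constant serve all distributions. The value $\alpha=r-1$, which one expects for a constant coefficient, would imply a hyperscaling bound for critical percolation. Section~\ref{sec:examples} explains this, and shows that \eqref{intro:bound} fails if the partition of unity is chosen independently of $\rho$.

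We know of no earlier estimate in three dimensions that improves on the order $(H/h)^{r-1}$ uniformly over all distributions. Galvis and Efendiev \cite{GE1,GE2} relate the small eigenvalues to the highly conducting components of a fixed geometry. Partitions of unity adapted to the coefficient appear in \cite{GLS,GE2}. Decay of local Kolmogorov widths was proved by Babu\v{s}ka and Lipton \cite{BL}, sharpened most recently in \cite{HMP}, and applied to Schwarz methods in \cite{SMS}. These results cover all coefficients between two positive bounds, so the size estimates that follow from them must depend on the contrast. High contrast homogenization \cite{AK} applies above a length scale that grows with the contrast. In the plane one also has duality and crossing estimates for resistances \cite{BDG}, which are not available in three dimensions and are not used here.

Our analysis has a deterministic and a probabilistic part. In the first, a cutoff function is moved around the small clusters of large coefficient values. This gives a Caccioppoli inequality with a large but contrast-free constant, subject to one constraint for each of certain anchor cells. As in \cite{BL}, the inequality is applied on many nested cubes. Horn's inequality \cite{Horn} lets us do so without adding up the numbers of constraints. In the second part we show that few anchors are needed. The idea of studying a strongly disordered conductor through the clusters of its level sets goes back to \cite{AHL}. For a fixed level, the fluctuation argument of \cite{AKN,GGR} shows that two large clusters rarely touch; see also \cite{Hut}. Cerf \cite{Cerf} deduced that they rarely meet the same small box; see also \cite{DKT}. An arbitrary distribution forces us to treat all levels at once. Simultaneous uniqueness is known in qualitative form \cite{Alex}. We prove a quantitative form by combining the fluctuation argument with a count of cluster mergers, and then apply Cerf's argument at a random level.

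Section~\ref{sec:basis} defines the coarse basis functions. Section~\ref{sec:schwarz} gives the preconditioner and reduces the estimate of $l_i$ to a property of local harmonic functions. The deterministic and probabilistic parts are in Sections~\ref{sec:det} and~\ref{sec:prob}, and they are combined in Section~\ref{sec:dim}. Section~\ref{sec:examples} contains examples that show the role of the assumptions.

\section{Spectral coarse basis functions}\label{sec:basis}
We divide $\Omega$ into cubes of side $h$, called \emph{cells}, and each cell into $r!$ simplices by the Kuhn subdivision. Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. We extend them by zero to $\mathbb{R}^r$. The discrete problem is to find $u_h\in V_h$ with
$$a(u_h,v):=\int_\Omega\rho\nabla u_h\cdot\nabla v=\int_\Omega fv\qquad\forall v\in V_h.$$
From now on lengths are measured in units of $h$, which only multiplies $a$ by a constant. The nodes are then the points of $\mathbb{Z}^r$, and the cell $x+[0,1]^r$ is identified with $x\in\mathbb{Z}^r$. The coefficient has a constant value $\rho_x\in(0,\infty)$ on each cell. It is convenient to define $\rho_x$ for all $x\in\mathbb{Z}^r$. In the probabilistic statements we assume that
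\begin{equation}\label{iid}
\text{the values }\rho_x,\ x\in\mathbb{Z}^r,\text{ are independent and identically distributed.}
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on $r$.

For a union of cells $S$ we write $a_S(v,w)=\int_S\rho\nabla v\cdot\nabla w$ and $|v|_S^2=a_S(v,v)$, and we put $|v|^2=a(v,v)$. Products of finite element functions are taken node by node, so that $vw$ means the nodal interpolant of the product.

On a Kuhn simplex the $r$ components of $\nabla v$ are the differences $\nabla_ev$ of $v$ along $r$ edges $e$ of the cell, and every edge of the cell occurs in this way for some simplex. Hence
\begin{equation}\label{edge}
a(v,w)=\sum_e\rho_e\,\nabla_ev\,\nabla_ew,
\end{equation}
where $e$ runs over the edges of $\mathbb{Z}^r$ and $\rho_e>0$ is a weighted sum of the values of $\rho$ on the cells containing $e$. For the same reason, on each cell $x$,
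\begin{equation}\label{osc}
c\,\rho_x(\osc_xv)^2\le|v|_x^2\le C\rho_x(\osc_xv)^2,\qquad\osc_xv:=\max_xv-\min_xv.
\end{equation}

A \emph{cube} $Q$ is always closed and a union of cells. It may reach outside $\Omega$. We denote by $Q^s$ the cube obtained by adding $s$ layers of cells. Let $V(Q)$ be the space of restrictions to $Q$ of functions in $V_h$. Let $V_0(Q)$ consist of those that vanish on $\partial Q$; it is regarded as a subspace of $V_h$. We set
$$\HH(Q)=\{v\in V(Q)\,:\,a_Q(v,w)=0\ \ \forall w\in V_0(Q)\}.$$
Then $V(Q)=V_0(Q)\oplus\HH(Q)$, and the dimension of $\HH(Q)$ is at most the number of nodes on $\partial Q$.

We partition $\overline\Omega$ into cubes $\Omega_1,\dots,\Omega_N$ of side $m=H/h$. The overlapping subdomains are $\Omega_i'=\Omega_i^d$, where $d=\delta/h$ is an integer with $1\le d\le m/2$. Each cell lies in at most $2^r$ of them. Let $n(i)$ be the set of indices $j$ such that $\Omega_i'$ and $\Omega_j'$ have a cell in common. It contains $i$ and has at most $3^r$ elements.

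Let $\chi_i$ minimize the energy among the functions in $V_0(\Omega_i')$ that equal one at all nodes of $\Omega_i\setminus\partial\Omega$. By \eqref{edge} the strong discrete maximum principle holds. Therefore $0\le\chi_i\le1$, and $\chi_i>0$ at every node interior to $\Omega_i'\cap\Omega$. Our partition of unity is
\begin{equation}\label{pou}
\theta_i=\chi_i\Big/\max\Big(1,\sum_j\chi_j\Big).
\end{equation}
We have $\theta_i\in V_0(\Omega_i')$ and $\sum_i\theta_i=1$ at all nodes interior to $\Omega$.

On each overlapping subdomain we consider the eigenvalue problem
\begin{equation}\label{eig}
a_{\Omega_i'}(\phi,w)=\lambda\,s_i(\phi,w)\quad\forall w\in V(\Omega_i'),\qquad s_i(v,w):=a(\theta_iv,\theta_iw).
\end{equation}
The sum of the two forms is positive definite on $V(\Omega_i')$, since $\theta_i\ne0$. So there is a basis of eigenvectors $\phi_j^{(i)}$ that is orthogonal for both forms, with eigenvalues in $[0,\infty]$ listed in increasing order. Given a tolerance $\Lambda>0$, let $l_i$ be the number of eigenvalues below $\Lambda$. The coarse space is
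$$V_c=\operatorname{span}\{\theta_i\phi_j^{(i)}\,:\,1\le i\le N,\ 1\le j\le l_i\}.$$
Its construction is local and does not use the distribution of $\rho$.

\section{Two-level overlapping Schwarz algorithm}\label{sec:schwarz}
Let $P_0$ and $P_i$ be the $a$-orthogonal projections of $V_h$ onto $V_c$ and $V_0(\Omega_i')$. The preconditioned operator of the additive method is
\begin{equation}\label{AS}
P=P_0+\sum_{i=1}^NP_i,
\end{equation}
and $\kappa(P)$ denotes its condition number. The following bound is essentially that of \cite{GenEO}. We include the short proof.

\begin{lemma}\label{lem:kappa}
For every coefficient, $\kappa(P)\le C(1+\Lambda^{-1})$.
\end{lemma}
\begin{proof}
The largest eigenvalue of $P$ is at most $2^r+1$, since each cell lies in at most $2^r$ subdomains. Let $\pi_i$ be the projection of $V(\Omega_i')$ onto the first $l_i$ eigenvectors along the others. For $u\in V_h$ put $u_i=\theta_i(u-\pi_iu)$ and $u_0=\sum_i\theta_i\pi_iu\in V_c$. Then $u=u_0+\sum_{i\ge1}u_i$ and $|u_i|^2\le\Lambda^{-1}|u|_{\Omega_i'}^2$. Hence
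$$\sum_{i\ge1}|u_i|^2\le2^r\Lambda^{-1}|u|^2,\qquad|u_0|^2\le2|u|^2+2^{r+1}\sum_{i\ge1}|u_i|^2.$$
This stable decomposition bounds the smallest eigenvalue from below \cite[Chapter~2]{TW}.
\end{proof}

The same bound holds for the global energy minimizing space in the sense of \cite{WCK}, that is, the $a$-orthogonal complement of $\{v:\pi_iv=0\text{ for all }i\}$. One takes for $u_0$ the projection of $u$ onto that space and sets $u_i=\theta_i(u-u_0)$. Both coarse spaces have dimension at most $\sum_il_i$, so it remains to estimate $l_i$.

We first show that multiplication by $\chi_i$ is nearly as good as any other way of cutting off a function. This is the classical ground state transform.

\begin{lemma}\label{lem:ground}
If $u\in V(\Omega_i')$, $w\in V_0(\Omega_i')$ and $w=u$ on $\Omega_i$, then $|\chi_iu|^2\le|u|_{\Omega_i'}^2+|w|^2$.
\end{lemma}
\begin{proof}
Write $\chi=\chi_i$. For an edge $e$ with endpoints $\xi,\xi'$ and any nodal function $v$, expanding both sides gives
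$$(\nabla_e(\chi v))^2=\chi(\xi)\chi(\xi')(\nabla_ev)^2+\nabla_e\chi\,\nabla_e(\chi v^2).$$
The factor $\chi(\xi)\chi(\xi')$ lies in $[0,1]$ and vanishes unless both endpoints are interior to $\Omega_i'$. By \eqref{edge},
\begin{equation}\label{gs}
a(\chi,\chi v^2)\le|\chi v|^2\le|v|_{\Omega_i'}^2+a(\chi,\chi v^2).
\end{equation}
Since $\chi$ is positive wherever $w\ne0$, we can write $w=\chi v$. The function $\chi u^2-\chi v^2$ belongs to $V_0(\Omega_i')$ and vanishes on $\Omega_i$, so it is $a$-orthogonal to the minimizer $\chi$. Thus $a(\chi,\chi u^2)=a(\chi,\chi v^2)\le|w|^2$. Now apply the upper bound in \eqref{gs} to $u$.
\end{proof}

Let $\nu_i$ be the smallest codimension of a subspace of $\HH(\Omega_i')$ with the following property:
\begin{equation}\label{ext}
\text{for each $u$ in it there is $w\in V_0(\Omega_i')$ with $w=u$ on $\Omega_i$ and $|w|\le|u|_{\Omega_i'}$.}
\end{equation}
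The zero subspace shows that $\nu_i\le Cm^{r-1}$.

\begin{lemma}\label{lem:reduce}
Let $\Lambda_0=(8\cdot3^r)^{-2}$. There is a subspace of $V(\Omega_i')$ of codimension at most $2\sum_{j\in n(i)}\nu_j$ on which $|\theta_iu|^2\le\Lambda_0^{-1}|u|_{\Omega_i'}^2$. Consequently $l_i\le2\sum_{j\in n(i)}\nu_j$ whenever $\Lambda\le\Lambda_0$.
\end{lemma}
\begin{proof}
Split $u\in V(\Omega_j')$ as $u'+u''$ with $u'\in V_0(\Omega_j')$ and $u''\in\HH(\Omega_j')$. Let $G_j$ be the set of those $u$ for which $u''$ lies in the subspace defining $\nu_j$. It has codimension $\nu_j$. For $u\in G_j$, let $w$ be given by \eqref{ext} for $u''$. Then $u'+w=u$ on $\Omega_j$ and $|u'+w|^2\le2|u|_{\Omega_j'}^2$. Lemma~\ref{lem:ground} gives
\begin{equation}\label{chi}
|\chi_ju|\le2|u|_{\Omega_j'}\qquad\forall u\in G_j.
\end{equation}

Now require that $u\in G_i$ and that $v=\chi_iu$ satisfies $v|_{\Omega_j'}\in G_j$ for all $j\in n(i)$. These are at most $2\sum_{j\in n(i)}\nu_j$ linear conditions on $u$. We have $\theta_iu=Yv$ with $Y=1/\max(1,\sum_j\chi_j)$, and
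$$0<Y\le1,\qquad|\nabla_eY|\le\sum_j|\nabla_e\chi_j|.$$
With a bar denoting the mean over the endpoints of $e$, the product rule reads $\nabla_e(gv)=\bar g\nabla_ev+\bar v\nabla_eg$. Moreover $\bar v\nabla_e\chi_j=0$ unless $j\in n(i)$. Using the rule for $g=Y$ and for $g=\chi_j$, we get
$$|\nabla_e(Yv)|\le|\nabla_ev|+\sum_{j\in n(i)}|\bar v\nabla_e\chi_j|\le|\nabla_ev|+\sum_{j\in n(i)}\big(|\nabla_e(\chi_jv)|+|\nabla_ev|\big).$$
By \eqref{edge} and \eqref{chi}, $|\theta_iu|\le(1+3\cdot3^r)|v|\le8\cdot3^r|u|_{\Omega_i'}$.

Finally, every nonzero combination $u$ of the first $l_i$ eigenvectors has $|u|_{\Omega_i'}^2<\Lambda|\theta_iu|^2$. If $\Lambda\le\Lambda_0$, their span therefore meets the above subspace only in zero.
\end{proof}

\section{Analysis of local harmonic functions}\label{sec:det}
This section is deterministic. We attach to the cells distinct labels $t_x\in(0,1)$ such that
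\begin{equation}\label{labels}
t_x\le t_y\quad\Longrightarrow\quad\rho_x\ge\rho_y.
\end{equation}
Distances between cells are measured in the maximum norm of $\mathbb{Z}^r$. Two cells are \emph{adjacent} if their distance is one, that is, if they share a node. Paths and connected sets of cells refer to this adjacency. A cell $x$ is \emph{$p$-open} if $t_x\le p$, and \emph{$p$-closed} otherwise. The \emph{$p$-clusters} of a set of cells $W$ are the connected components of its $p$-open cells. The number of cells in a set $K$ is written $\#K$.

We fix an integer $k\ge2$ and put
$$U=k^{8r^2},\qquad b=6U.$$
These parameters enter only the analysis. The \emph{escape level} of a cell is
$$q(x)=\min\{p\,:\,x\text{ belongs to a connected set of $U$ $p$-open cells}\}.$$
It depends only on the labels within distance $U$ of $x$, and $q(x)\ge t_x$. We call $x$ \emph{trapped} if $q(x)>t_x$.

\begin{lemma}\label{lem:trap}
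Let $S$ be a connected component of the set of trapped cells. Then $\#S<U$. If $z\notin S$ is adjacent to a cell of $S$, then $q(x)\le t_z$ for all $x\in S$.
\end{lemma}
\begin{proof}
If $S$ contained a connected set of $U$ cells, the cell with the largest label in this set would not be trapped. Hence $\#S<U$. Let $x_0$ have the largest label in $S$ and put $p=\max(t_z,t_{x_0})$. The cell $z$ is not trapped, so it lies in a connected set of $U$ cells that are $t_z$-open. The union of this set with $S$ is connected and $p$-open. Thus $q(x)\le p$ for all $x\in S$. Since $q(x_0)>t_{x_0}$, we must have $p=t_z$.
\end{proof}

We partition $\mathbb{Z}^r$ into cubic \emph{blocks} of $k^r$ cells. For a block $B$, let $B^+$ be the set of cells within distance $4U$ of $B$. Let $y(B)$ be the cell of $B$ with the smallest escape level, ties being broken lexicographically. A cell $x\in B$ is \emph{loose} if no $q(x)$-open path in $B^+$ joins it to $y(B)$.

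For a cube $Q$, let $\Sigma(Q)$ be the layer of cells that lie in $Q^1$ but not in $Q$. The \emph{anchors} of $Q$ are the loose cells of $\Sigma(Q)$, together with the cells $y(B)$ of all blocks $B$ that meet $\Sigma(Q)$. Their number is denoted by $A(Q)$. By construction,
\begin{equation}\label{anchor}
\text{each $x\in\Sigma(Q)$ is joined to an anchor by a $q(x)$-open path within distance $5U$ of $x$.}
\end{equation}
For a loose cell this path consists of the cell itself.

\begin{lemma}\label{lem:cut}
There is a number $L=Cb^{2r}\ge1$ with the following property. For each cube $Q$ there are a nodal function $\zeta$ and a subspace of $V(Q^b)$ of codimension at most $A(Q)$ such that $\zeta=1$ on $Q$, $\zeta=0$ outside the interior of $Q^b$, and
$$|\zeta u|^2\le L\,|u|_{Q^b}^2\qquad\text{for all $u$ in the subspace}.$$
\end{lemma}
\begin{proof}
Call a component of the set of trapped cells \emph{absorbed} if it meets $\Sigma(Q)$. Let $\zeta$ be one at the nodes of $Q$ and of all absorbed components, and zero at all other nodes. By Lemma~\ref{lem:trap} it vanishes outside the interior of $Q^b$. Call a cell \emph{cut} if $\zeta$ is not constant on it.

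We claim that every cut cell $z$ is joined by a $t_z$-open path of at most $U$ cells to some $x\in\Sigma(Q)$ with $q(x)\le t_z$. A cut cell lies neither in $Q$ nor in an absorbed component. If $z\in\Sigma(Q)$, then $z$ is not trapped, and we take $x=z$. Otherwise $z$ has no node in $Q$, so it is adjacent to an absorbed component $S$. We then take $x\in S\cap\Sigma(Q)$ and a path in $S\cup\{z\}$. The claim follows from Lemma~\ref{lem:trap}.

Together with \eqref{anchor}, this gives a simple $t_z$-open path $\gamma_z$ from $z$ to an anchor. It lies in $Q^b$ and within distance $b$ of $z$. By \eqref{labels}, $\rho_y\ge\rho_z$ for all $y\in\gamma_z$.

Let $u\in V(Q^b)$ vanish at one chosen node of each anchor. Then $\max_z|u|\le\sum_{y\in\gamma_z}\osc_yu$, and $\gamma_z$ has at most $(2b+1)^r$ cells. By \eqref{osc} and the Cauchy--Schwarz inequality,
$$|\zeta u|_z^2\le C\rho_z\max_z|u|^2\le Cb^r\sum_{y\in\gamma_z}\rho_y(\osc_yu)^2\le Cb^r\sum_{y\in\gamma_z}|u|_y^2.$$
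A cell $y$ lies on at most $(2b+1)^r$ of the paths $\gamma_z$. So the cut cells contribute at most $Cb^{2r}|u|_{Q^b}^2$ to $|\zeta u|^2$. On every other cell $\zeta u$ equals $u$ or zero.
\end{proof}

The constant $L$ is large, but it does not depend on $\rho$. We now use many layers of width $b$ to turn it into a small constant, at the cost of only a factor three in the number of constraints.

\begin{lemma}\label{lem:decay}
Let $Q$ be a cube, $J\ge2$ and $d\ge Jb$. Put $A=\max_{0\le l<J}A(Q^{lb})$, and let $\zeta$ be the function of Lemma~\ref{lem:cut} for $Q$. There is a subspace of $\HH(Q^d)$ of codimension at most $3A$ on which
$$|\zeta u|\le L^{1/2}\exp\Big(-\frac{J-1}{16L}\Big)\,|u|_{Q^d}.$$
\end{lemma}
\begin{proof}
Write $Q_l=Q^{lb}$, and let $\zeta_l$ be the function of Lemma~\ref{lem:cut} for $Q_l$. Suppose that $u\in\HH(Q_{l+1})$ lies in the subspace given by that lemma. Since $\zeta_lu\in V_0(Q_{l+1})$, we have
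$$0=a_{Q_{l+1}}(u,\zeta_lu)=|u|_{Q_l}^2+a_{Q_{l+1}\setminus Q_l}(u,\zeta_lu),$$
and therefore $|u|_{Q_l}^2\le L^{1/2}|u|_{Q_{l+1}\setminus Q_l}|u|_{Q_{l+1}}$. If $|u|_{Q_{l+1}}>0$, the ratio $X=|u|_{Q_l}^2/|u|_{Q_{l+1}}^2$ thus satisfies $X^2\le L(1-X)$. Either $X\le1/2$ or $1-X\ge1/(4L)$. In all cases
\begin{equation}\label{step}
|u|_{Q_l}\le g\,|u|_{Q_{l+1}},\qquad g=e^{-1/(8L)}.
\end{equation}

We make each space of harmonic functions a Hilbert space by using the energy and factoring out the constants, if it contains them. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros. The restriction $T_l:\HH(Q_{l+1})\to\HH(Q_l)$ has norm at most one. By \eqref{step}, $\sigma_{A+1}(T_l)\le g$. Hence
$$\prod_{j=1}^{2A}\sigma_j(T_l)\le g^{A}.$$
The product on the left is the norm of the exterior power of $T_l$ of order $2A$, so it is submultiplicative under composition. This is Horn's inequality \cite{Horn}. The restriction $T:\HH(Q^d)\to\HH(Q_1)$ is the composition of $T_1,\dots,T_{J-1}$ and the restriction from $Q^d$ to $Q_J$, which also has norm at most one. It follows that
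$$\sigma_{2A}(T)^{2A}\le\prod_{j=1}^{2A}\sigma_j(T)\le g^{A(J-1)}.$$
So $|u|_{Q_1}\le g^{(J-1)/2}|u|_{Q^d}$ on a subspace of $\HH(Q^d)$ of codimension at most $2A$. After at most $A$ further conditions, Lemma~\ref{lem:cut} gives $|\zeta u|\le L^{1/2}|u|_{Q_1}$ as well.
\end{proof}

\section{Analysis of the number of anchors}\label{sec:prob}
We now assume \eqref{iid}. Since our results concern only the law of $\rho$, we may take $\rho_x=F(t_x)$, where the $t_x$ are independent and uniform on $(0,1)$ and $F$ is nonincreasing. The labels are almost surely distinct and satisfy \eqref{labels}. The anchors are determined by the labels alone, so the distribution of $\rho$ plays no further role.

For fixed $p$, the cells are $p$-open independently with probability $p$. We use the Harris inequality, which says that increasing events for such a configuration are positively correlated \cite[Section~2.2]{Grim}.

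Put $p_0=6^{-r}$. For a set of cells $W$, we call $y\in W$ a \emph{contact in $W$} if there is a level $p\ge p_0$ at which $y$ is closed and adjacent to two distinct $p$-clusters of $W$, each with at least $U$ cells. The level is allowed to depend on the labels.

\begin{lemma}\label{lem:contact}
If $W$ contains all cells within distance $3U$ of $y$, then
$$\PP(y\text{ is a contact in }W)\le C\Big(\frac{\log U}{U}\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
We first count the contacts in the set $W_0$ of cells within distance $2U$ of the origin.

\emph{Step 1: two merging clusters have few common neighbors.}
Fix $z\in W_0$ and two cells $x_1,x_2\in W_0$ adjacent to $z$. Let $K_1,K_2$ be the $t_z$-clusters of $W_0\setminus\{z\}$ that contain $x_1,x_2$; they are empty if these cells are closed. Let $\partial K_j$ be the set of closed cells of $W_0\setminus\{z\}$ adjacent to $K_j$.

Condition on $t_z=p$. The cluster of a cell is explored by revealing that cell and then, one at a time, the unrevealed neighbors of the part of the cluster found so far. A revealed cell scores $1-p$ if it is open and $-p$ if it is closed. Let $S$ be the total score when $K_2$ is explored. Let $S'$ be the total score of the newly revealed cells when $K_2$ is explored after $K_1$. Each cell to be revealed is chosen on the basis of earlier outcomes. So each of $S$ and $S'$ is a partial sum, of random length, of an i.i.d.\ centered sequence with values in an interval of length one.

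By Hoeffding's inequality \cite{Hoef}, the $j$th partial sum of such a sequence exceeds $((r+1)j\log U)^{1/2}$ in absolute value with probability at most $2U^{-2r-2}$. Take a union bound over $j\le\#W_0$, both sequences, and all $z,x_1,x_2$. Outside an event $E$ of probability at most $CU^{-2}$, none of these deviations occurs.

Suppose that $K_1$ and $K_2$ are nonempty and distinct. The cells scored in $S$ but not in $S'$ are then exactly those of $\partial K_1\cap\partial K_2$. Thus $S'-S=p\,\#(\partial K_1\cap\partial K_2)$. Both sums have at most $3^r\#K_2$ terms. Outside $E$, and if $t_z\ge p_0$, we obtain
\begin{equation}\label{common}
1+\#(\partial K_1\cap\partial K_2)\le C(\#K_2\,\log U)^{1/2}.
\end{equation}

\emph{Step 2: summation over mergers.}
Let $y$ be a contact in $W_0$ at a level $p$. Raise the level until the two clusters in the definition become connected. This happens when some cell $z$ opens, and $p<t_z\le t_y$. Just before, the two clusters are contained in distinct clusters $K_1,K_2$ adjacent to $z$, and $y\in\{z\}\cup(\partial K_1\cap\partial K_2)$. We number them so that $U\le\#K_2\le\#K_1$.

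Let $\mathcal{K}$ be the family of all clusters of $W_0$, at any level, that have at least $U$ cells and that merge, when their next neighbor opens, with a cluster at least as large. Then $K_2\in\mathcal{K}$. The cluster $K_2$ determines $z$, and there are at most $3^r$ choices of $K_1$. By \eqref{common}, outside $E$ the number of contacts is at most
$$C(\log U)^{1/2}\sum_{K\in\mathcal{K}}(\#K)^{1/2}=C(\log U)^{1/2}\sum_{x\in W_0}\ \sum_{K\in\mathcal{K},\,K\ni x}(\#K)^{-1/2}.$$
The members of $\mathcal{K}$ that contain $x$ are nested, and each is at least twice as large as the preceding one. The inner sum is therefore at most $U^{-1/2}\sum_{j\ge0}2^{-j/2}\le4U^{-1/2}$. On $E$ there are at most $\#W_0$ contacts. Hence the expected number of contacts in $W_0$ is at most $C\,\#W_0\,(\log U/U)^{1/2}$.

\emph{Step 3: a given cell.}
The cells within distance $U$ of the origin make up at least the fraction $2^{-r}$ of $W_0$. So one of them, say $y_0$, is a contact in $W_0$ with probability at most $C(\log U/U)^{1/2}$. By translation we may assume that $y=y_0$. Then $W_0\subset W$, and $W_0$ contains all cells within distance $U$ of $y$. A cluster of $W$ that is adjacent to $y$ and has at least $U$ cells contains a connected set of $U$ cells adjacent to $y$, and this set lies in $W_0$. Therefore, if $y$ is a contact in $W$, it is a contact in $W_0$.
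\end{proof}

The next two lemmas adapt the argument of Cerf \cite{Cerf}. Put $\varepsilon_k=k^{-(r-1)}$. The probability that a $p$-open path joins the cell $0$ to a cell at distance $k$ increases continuously from $0$ to $1$ with $p$. Let $p_*$ be the level at which it equals $\varepsilon_k$. Counting simple paths with $k$ steps gives $\varepsilon_k\le(3^rp_*)^k$. Since $k\le2^k$, this implies $p_*\ge p_0$. For a block $B$, let $B'$ be the set of cells within distance $2k$ of $B$.

\begin{lemma}\label{lem:connect}
Let $p\ge p_*$ and $x,y\in B$. The probability that a $p$-open path in $B'$ joins $y$ to $x$ is at least $\tau:=c\,\varepsilon_k^{4r}$.
\end{lemma}
\begin{proof}
Let $1\le j\le k$. With probability at least $\varepsilon_k$, the cell $0$ is joined inside $[-j,j]^r$ to a cell at distance $j$. There are at most $Ck^{r-1}$ such cells. So one of them, $z$, is joined to $0$ inside $[-j,j]^r$ with probability at least $c\varepsilon_k^2$. By symmetry we may assume that its first coordinate is $j$. Reflect in the hyperplane on which the first coordinate is $j$, and apply the Harris inequality. With probability at least $c\varepsilon_k^4$, the cell $0$ is joined to $(2j,0,\dots,0)$ within distance $3j$ of $0$.

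By at most $r$ moves of this kind along coordinate directions, each with $j\le k/2$ and with endpoints in $B$, we get from $y$ to a cell that is equal or adjacent to $x$. We also require $x$ and $y$ to be open, which has probability at least $p_0^2$. Another application of the Harris inequality gives the result.
\end{proof}

\begin{lemma}\label{lem:loose}
Every cell is loose with probability at most $C\varepsilon_k$.
\end{lemma}
\begin{proof}
Let $x\in B$. Since $U\ge(2k)^r$, a connected set of $U$ cells containing $x$ reaches distance $k$ from $x$. Hence $\PP(q(x)\le p_*)\le\varepsilon_k$.

Let $K$ be the $q(x)$-cluster of $B^+$ that contains $x$. It has at least $U$ cells. For a set $D\subset B^+$, let $\overline D$ be the union of $D$ and its neighbors in $B^+$. For $y\in B$ define the event
$$E_y=\{q(x)>p_*,\ \ q(y)\le q(x),\ \ y\notin K\}.$$
If $x$ is loose and $q(x)>p_*$, then $E_y$ occurs for $y=y(B)$.

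For a fixed set $D$, the event $\{K=D\}$ and the value of $q(x)$ on this event depend only on the labels in $\overline D$. Indeed, let $p'$ be the first level at which the cluster of $x$ in $\overline D$ has at least $U$ cells. Then $K=D$ holds exactly when this $p'$-cluster equals $D$, and in that case $q(x)=p'$. So, given $K$ and the labels in $\overline K$, the level $p=q(x)$ is known and the remaining labels are still independent and uniform.

We work under this conditioning. The event $E_y$ is impossible unless $p>p_*$ and $y\notin\overline K$, because the cells of $\overline K\setminus K$ are $p$-closed. In that case consider the following two events.
\begin{itemize}
\item[$F_1$:] the cell $y$ lies in a $p$-cluster of $B^+\setminus\overline K$ with at least $U$ cells.
\item[$F_2$:] a $p$-open path in $B'\setminus\overline K$ joins $y$ to a neighbor of some cell $z\in\overline K\cap B'$.
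\end{itemize}
Both are increasing events for the cells outside $\overline K$, and $E_y$ implies $F_1$. In an unconditioned configuration at level $p$, an open path in $B'$ from $y$ to $x$, stopped just before it enters $\overline K$, is a path as in $F_2$. By Lemma~\ref{lem:connect}, $F_2$ has conditional probability at least $\tau$. By the Harris inequality, the conditional probability of $F_1\cap F_2$ is at least $\tau$ times that of $E_y$.

Suppose that $F_1\cap F_2$ occurs. The cell $z$ has a neighbor in $B^+\setminus\overline K$, so $z\in\overline K\setminus K$. It is thus $p$-closed and adjacent both to $K$ and to the cluster of $y$. Hence $z$ is a contact in $B^+$. All cells within distance $3U$ of $B'$ belong to $B^+$. Taking expectations and using Lemma~\ref{lem:contact}, we find
$$\tau\,\PP(E_y)\le\sum_{z\in B'}\PP(z\text{ is a contact in }B^+)\le Ck^r(\log U/U)^{1/2}.$$
Summing over $y\in B$ and recalling that $U=k^{8r^2}$,
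$$\PP(x\text{ is loose})\le\varepsilon_k+Ck^{2r+4r(r-1)-4r^2}(\log k)^{1/2}=\varepsilon_k+Ck^{-2r}(\log k)^{1/2}\le C\varepsilon_k.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:anchors}
For a cube $Q$ of side $s\ge k$,
$$\PP\big(A(Q)>C(s/k)^{r-1}\big)\le\exp\big(-c\,(s/(kb))^{r-1}\big).$$
\end{lemma}
\begin{proof}
At most $C(s/k)^{r-1}$ blocks meet $\Sigma(Q)$. Let $X$ be the number of loose cells in $\Sigma(Q)$. By Lemma~\ref{lem:loose}, $\EE X\le\mu:=C(s/k)^{r-1}$.

Whether a cell is loose depends only on the labels within distance $b$ of it. Split $\Sigma(Q)$ into $2r$ flat layers, and each layer into residue classes modulo $2b+1$. This gives $M\le2r(2b+1)^{r-1}$ classes, and within a class the events of being loose are independent. Let $X_j$ be the number of loose cells in class $j$. Then $\EE e^{X_j}\le e^{2\EE X_j}$, and H\"older's inequality gives
$$\EE e^{X/M}\le\prod_j\big(\EE e^{X_j}\big)^{1/M}\le e^{2\mu/M}.$$
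Therefore $\PP(X>3\mu)\le e^{-\mu/M}$.
\end{proof}

\section{Analysis of the dimension of the coarse space}\label{sec:dim}
We define
\begin{equation}\label{exponents}
\alpha=\frac{r-1}{16r^2(r+1)},\qquad\beta=\frac{8r^2(2r+1)}{r-1},
\end{equation}
so that $1-\alpha\beta=1/(2r+2)$. Lemmas~\ref{lem:decay} and~\ref{lem:anchors} give the following local estimate.

\begin{theorem}\label{thm:local}
Assume \eqref{iid}. Let $Q$ be a cube of side $m$, and let $1\le d\le m$ and $d^{-\alpha}\le\varepsilon\le1$. With probability at least $1-C\exp(-cm^{(r-1)/2})$ there is a subspace of $\HH(Q^d)$ of codimension at most $C\varepsilon m^{r-1}$ with the following property. For each $u$ in it there is $w\in V_0(Q^d)$ such that $w=u$ on $Q$ and
$$|u|_Q\le|w|\le\exp(-c_0\varepsilon^\beta d)\,|u|_{Q^d}.$$
The positive constants $C$, $c$ and $c_0$ depend only on $r$.
\end{theorem}
\begin{proof}
Let $d_0$ be a sufficiently large constant depending on $r$. If $d<d_0$, then $\varepsilon\ge d_0^{-\alpha}$ and $\dim\HH(Q^d)\le Cm^{r-1}$, so the zero subspace will do.

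Let $d\ge d_0$ and choose $k=1+\lfloor\varepsilon^{-1/(r-1)}\rfloor$. Then $k\ge2$, $k^{-(r-1)}\le\varepsilon$, and
$$b=6k^{8r^2}\le C\varepsilon^{-8r^2/(r-1)}\le Cd^{1/(2r+2)}.$$
In particular $k\le b\le d/4$ and $kb\le Cm^{1/2}$. Put $J=\lfloor d/b\rfloor$, so that $J-1\ge d/(2b)$.

The cubes $Q^{lb}$, $0\le l<J$, have sides between $m$ and $3m$. By Lemma~\ref{lem:anchors}, each of them has at most $C\varepsilon m^{r-1}$ anchors, outside an event of total probability at most $m\exp(-cm^{(r-1)/2})$. This is of the stated form after a change of constants.

We apply Lemma~\ref{lem:decay} and take $w=\zeta u$. We have
$$\frac{J-1}{16L}\ge\frac{c\,d}{b^{2r+1}}\ge c\,\varepsilon^\beta d.$$
Since $\varepsilon^\beta d\ge d^{1/(2r+2)}$ and $\log L\le C\log d$, the factor $L^{1/2}$ is absorbed into the exponential for $d\ge d_0$.
\end{proof}

In the terminology of \cite{BL}, this bounds the Kolmogorov width of order $C\varepsilon m^{r-1}$ of the restriction from $\HH(Q^d)$ to $\HH(Q)$ by $\exp(-c_0\varepsilon^\beta d)$. We can now prove the main result.

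\begin{theorem}\label{thm:main}
Let $r\ge2$, and let the cell values of $\rho$ be i.i.d.\ with any distribution on $(0,\infty)$. Consider the method \eqref{AS} with the mesh, subdomains and partition of unity of Section~\ref{sec:basis}, with overlap $h\le\delta\le H/2$ and tolerance $0<\Lambda\le\Lambda_0=(8\cdot3^r)^{-2}$. Then $\kappa(P)\le C(1+\Lambda^{-1})$ for every realization. For each $i$,
\begin{equation}\label{main}
l_i\le C\Big(\frac Hh\Big)^{r-1}\Big(\frac h\delta\Big)^\alpha
\end{equation}
with probability at least $1-C\exp(-c(H/h)^{(r-1)/2})$, and the same bound holds for $\EE\,l_i$. In particular,
$$\EE\dim V_c\le C\,N\Big(\frac Hh\Big)^{r-1}\Big(\frac h\delta\Big)^\alpha.$$
Here $\alpha$ is given by \eqref{exponents}, and $C$ and $c$ depend only on $r$.
\end{theorem}
\begin{proof}
The condition number bound is Lemma~\ref{lem:kappa}. Apply Theorem~\ref{thm:local} with $\varepsilon=d^{-\alpha}$ to the cubes $Q=\Omega_j$, $j\in n(i)$. The resulting subspaces have property \eqref{ext}. So $\nu_j\le Cm^{r-1}d^{-\alpha}$ for all $j\in n(i)$ with the stated probability, and Lemma~\ref{lem:reduce} gives \eqref{main}. On the exceptional event the same lemma gives $l_i\le Cm^{r-1}$. That event has probability at most $Cm^{-\alpha}\le Cd^{-\alpha}$, which proves the bound for $\EE\,l_i$.
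\end{proof}

The exponential factor in Theorem~\ref{thm:local} can be exploited by the restricted Schwarz iteration of Strehlow, Ma and Scheichl \cite{SMS}. Let $\Omega_i''=\Omega_i^{2d}$, and let $\widetilde P_i$ be the $a$-orthogonal projection onto $V_0(\Omega_i'')$. For a given $\eta>0$, solve
$$a_{\Omega_i''}(\phi,w)=\lambda\,s_i(\phi,w)\qquad\forall w\in\HH(\Omega_i'')$$
for $\phi\in\HH(\Omega_i'')$, and select the $\tilde l_i$ eigenvectors with $\lambda<\eta^{-2}$. Let $\widetilde P_0$ be the $a$-orthogonal projection onto the span of all the resulting functions $\theta_i\phi$. The error propagation operator of the iteration is
$$\mathcal{E}=(I-\widetilde P_0)\Big(I-\sum_{i=1}^N\theta_i\widetilde P_i\Big).$$

\begin{theorem}\label{thm:ras}
In the setting of Theorem~\ref{thm:main}, let $(h/\delta)^\alpha\le\varepsilon\le1$ and $\eta=\Lambda_0^{-1/2}\exp(-c_0\varepsilon^\beta\delta/h)$. For every realization,
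$$|\mathcal{E}u|\le C\exp(-c_0\varepsilon^\beta\delta/h)\,|u|\qquad\forall u\in V_h.$$
For each $i$, the bound $\tilde l_i\le C\varepsilon(H/h)^{r-1}$ holds in expectation and with probability at least $1-C\exp(-c(H/h)^{(r-1)/2})$.
\end{theorem}
\begin{proof}
The first part follows \cite{SMS}. The restriction $v_i$ of $u-\widetilde P_iu$ to $\Omega_i''$ lies in $\HH(\Omega_i'')$, and $|v_i|_{\Omega_i''}\le|u|_{\Omega_i''}$. Also $u-\sum_i\theta_i\widetilde P_iu=\sum_i\theta_iv_i$. Let $v_i'$ be $v_i$ with its components along the selected eigenvectors removed, so that $|\theta_iv_i'|\le\eta|u|_{\Omega_i''}$. Each cell lies in at most $2^r$ of the $\Omega_i'$ and at most $3^r$ of the $\Omega_i''$. Therefore
$$|\mathcal{E}u|^2\le\Big|\sum_i\theta_iv_i'\Big|^2\le2^r\eta^2\sum_i|u|_{\Omega_i''}^2\le6^r\eta^2|u|^2.$$

To estimate $\tilde l_i$, apply Theorem~\ref{thm:local} to $Q=\Omega_i'$, whose side is between $m$ and $2m$. Require in addition that the restriction to $\Omega_i'$ lies in the subspace of Lemma~\ref{lem:reduce}, whose codimension was estimated in the preceding proof. With the stated probability this gives a subspace of $\HH(\Omega_i'')$ of codimension at most $C\varepsilon m^{r-1}$ on which
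$$|\theta_iv|\le\Lambda_0^{-1/2}|v|_{\Omega_i'}\le\eta\,|v|_{\Omega_i''}.$$
As in Lemma~\ref{lem:reduce}, this codimension bounds $\tilde l_i$. Since $\tilde l_i\le Cm^{r-1}$ always holds, the bound in expectation follows as before.
\end{proof}

\section{Examples}\label{sec:examples}
We close with examples that show the role of the assumptions and the obstacle to an optimal exponent. The coefficient equals $M>1$ on a set of cells and one elsewhere. The connected components of that set are called \emph{inclusions}.

\begin{proposition}\label{prop:lower}
Fix the mesh, the subdomains and a number $\kappa_0$. Let $I$ be the number of inclusions in $\Omega$ that do not touch $\partial\Omega$ and are not contained in the interior of any $\Omega_i'$. If $M$ is large enough, every coarse space for which the additive operator has condition number at most $\kappa_0$ has dimension at least $I$.
\end{proposition}
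\begin{proof}
Let $Y$ be the span of the indicator functions of the node sets of these $I$ inclusions. A function $u\in Y$ is constant on every inclusion, so $|u|$ does not depend on $M$. Let $u=\sum_iu_i$ with $u_i\in V_0(\Omega_i')$. Each $u_i$ vanishes at some node of each of the $I$ inclusions. Using \eqref{osc} along paths inside an inclusion on which $u$ attains its largest absolute value, we get $\sum_i|u_i|^2\ge c_1M|u|^2$, where $c_1>0$ depends only on the mesh and the subdomains.

The minimum of $\sum_i|u_i|^2$ over all decompositions equals $a(T^{-1}u,u)$ with $T=\sum_{i\ge1}P_i$ \cite[Chapter~2]{TW}. Hence $T$ has at least $I$ eigenvalues not exceeding $1/(c_1M)$. If the coarse space has dimension less than $I$, a nonzero combination of the corresponding eigenvectors is $a$-orthogonal to it. The smallest eigenvalue of $P_0+T$ is then at most $1/(c_1M)$, while the largest is at least one.
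\end{proof}

\emph{General coefficients.}
Let $N\ge4^r$. Fill $\Omega$ with parallel rods that are one cell thick and $3m$ cells long, separated by one cell from each other and from $\partial\Omega$. Then $I\ge cNm^{r-1}$ for every $d\le m/2$. So no bound of the form \eqref{main} holds for all coefficients, whatever coarse space is used.

\emph{The partition of unity.}
Suppose that \eqref{pou} is replaced by a partition of unity that does not depend on $\rho$. Let $d\le m/4$, and let $\Omega_i'$ be away from $\partial\Omega$. The function $\theta_i$ is one on a central cube of side $m-2d$ and zero on $\partial\Omega_i'$. So it is nonconstant on at least $cm^{r-1}$ cells of $\Omega_i'$. Let the cell values be $1$ or $M$ independently with probability $1/2$. Each of these cells is an inclusion by itself with probability $2^{-3^r}$. On the span of the nodal indicator functions of those that are, the form $a_{\Omega_i'}$ does not depend on $M$, while $s_i$ is at least $M$ times a fixed positive definite form. Hence $\EE\,l_i\ge cm^{r-1}$ for any fixed $\Lambda$ and all large $M$. Thus Theorem~\ref{thm:main} needs a partition of unity adapted to the coefficient.

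\emph{The exponent.}
Let the cells have the value $M$ independently with probability $p$, and take $N=4^r$ and $d=m/2$ with $m$ even. Suppose that the bound for $\EE\dim V_c$ in Theorem~\ref{thm:main} holds with an exponent $\alpha'$. Let $M\to\infty$ and apply Proposition~\ref{prop:lower}. It follows that the expected number of percolation clusters of diameter greater than $2m$ in the interior of a cube of side $4m$ is at most $Cm^{r-1-\alpha'}$, uniformly in $p$. For $\alpha'=r-1$ this number would be bounded at the critical point. For $r=3$ that is a form of the hyperscaling hypothesis, for which we know of no proof. In high dimensions macroscopic critical clusters are expected to proliferate, and so the bound is expected to fail \cite{Aiz}. We leave open the best exponent in \eqref{main} for $r\ge3$, as well as the extension to correlated coefficients.

\end{document}
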